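# Confidence Sets as Small as the Best Ball, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in unsupervised learning is to find a set of small volume that holds a prescribed fraction $\delta$ of an arbitrary distribution on $\mathbb R^d$. The simplest benchmark is the smallest Euclidean ball of mass $\delta+\gamma$. The best previous polynomial-time guarantee exceeds its volume by a factor $\exp(d^{1/2+o(1)})$. We remove this factor: for every fixed slack $\gamma>0$, our algorithm runs in polynomial time and returns a set of mass at least $\delta$ that is no larger than the benchmark. A simpler version runs in time polynomial in both $d$ and $1/\gamma$, and returns an ellipsoid whose volume ratio $\exp(O(\gamma^{-2}))$ does not depend on the dimension. Lattice-based and statistical query lower bounds indicate that the two guarantees cannot be combined.

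## 1 Introduction

Minimum volume sets [16, 18] describe where a distribution concentrates. They serve as acceptance regions in anomaly detection and as prediction regions for multivariate responses. If nothing is assumed about the distribution, the natural goal is to compete with the best set in a fixed class. Empirical optimization achieves this for any class of finite VC dimension [18].

The difficulty is computational, and it already arises for balls. Volume scales as the $d$-th power of the radius, so a constant volume ratio allows a relative error of only $O(1/d)$ in the radius. Two kinds of points make this accuracy hard to reach.

**Points outside the ball.** The best ball may hold a minority of the data. The other points are arbitrary, and they can pull an estimate of the center in any direction.

**Points inside the ball.** These are arbitrary too. They may lie near a small cap or spread along a few directions. Even their exact mean can then be a poor center.

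Earlier methods address the problem only in part. The one-class SVM [17] is convex, but its level set guarantees concern fixed dimension and distributions with a density [21]. Core-set methods [1] return a ball with volume ratio $\exp(\tilde O(d/\log d))$ in polynomial time. The closest work is by Gao, Shan, Srinivas and Vijayaraghavan [11]. They show that a ratio of $\exp(d^{1-o(1)})$ is intractable for learners that must output a ball. By outputting an ellipsoid instead, they reach $\exp(d^{1/2+o(1)})$ for fixed $\delta$ and $\gamma$, which is the best bound we know of. Their later work [12] competes with well-conditioned ellipsoids, at a ratio exponential in $d$. These results leave open whether an efficient learner with unrestricted output must lose a factor that grows with $d$.

We show that it need not lose any factor. We first learn a seminorm of bounded trace from pairwise differences, and average nearest neighbors in that seminorm. One of these averages is the center of an ellipsoid that covers almost all sample points of the best ball and has comparable volume. Moreover, the farther this average is from the true center, the smaller the ellipsoid can be. So either a negligible ellipsoid suffices, or we know the center accurately. In the second case, a convex trimmed fit of the ratio between the data and Lebesgue measure removes the remaining constant.

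Our results concern the dependence on dimension. The numerical constants are large and have not been optimized.

Section 2 states the problem. Section 3 constructs the sets and Section 4 explains how to compute them. Section 5 gives the volume guarantees, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the Appendix.

## 2 Preliminary: Competing with Euclidean Balls

Let $x_1,\dots,x_n$ be i.i.d. from a distribution $D$ on $\mathbb R^d$, with empirical distribution $D_n$. For $\delta,\gamma>0$ with $\delta+\gamma\le1$, define
$$\mathrm{OPT}:=\inf\{\mathrm{vol}(B): B\text{ is a closed ball},\ D(B)\ge\delta+\gamma\}.$$
An algorithm has *ratio* $\Gamma$ if, for every $D$, with probability at least $0.99$ it returns a set $S$ such that
$$D(S)\ge\delta,\qquad \mathrm{vol}(S)\le\Gamma\cdot\mathrm{OPT}.$$
Its running time bound must also cover testing membership in $S$. This is the problem of [11], where ratios are also reported after taking $d$-th roots.

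**Notations:** For a positive semidefinite $M$, write $\|y\|_M^2:=y^\top My$. The letter $C$ denotes absolute constants. Running times count real arithmetic operations and eigendecompositions. We fix
$$\varepsilon:=1/\lceil14/\gamma\rceil,\qquad q:=512/\varepsilon^2,\qquad L:=650q,$$
and take $n$ to be a multiple of $1/\varepsilon$.

The radius is easy to guess. Let $\hat B$ be a smallest ball with $D_n(\hat B)\ge\delta+\gamma-\varepsilon$, and let $\hat R$ be its radius. Note that $D_n(\hat B)\ge\delta+13\varepsilon$. Let $R_0$ be the smallest radius of such a ball centered at a sample point. We can compute $R_0$, and $\hat R\le R_0\le2\hat R$. If $R_0=0$, we return the corresponding point. Otherwise the grid
$$\mathcal R:=\{(R_0/2)(1+\varepsilon/d)^j: j=0,\dots,d/\varepsilon\}$$
contains a radius $R^+\in[\hat R,(1+\varepsilon/d)\hat R]$. Writing $V_R$ for the volume of a ball of radius $R$, we have
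$$V_{R^+}\le e^{\varepsilon}\,\mathrm{vol}(\hat B).\tag{1}$$
When working with a given $R\in\mathcal R$, we rescale the data so that $R=\sqrt d$, and write $V$ for $V_{\sqrt d}$.

Finding the center is harder. If $\|x-c\|^2\le d$, then for any point $a$ and $h:=c-a$,
$$\|x-a\|^2\le d+2\langle x-a,h\rangle-\|h\|^2.$$
Thus $a$ is a good substitute for $c$ when the data vary little around $a$ in the direction $h$. This observation, and the idea of treating high-variance directions separately, come from [11]. Roughly, a variance cutoff $\sigma^2$ costs $\sigma^2$ in log-volume and leaves $d/\sigma^2$ exceptional directions. Balancing the two gives $\sqrt d$. We avoid this balance by bounding each point's deviation relative to its own distance from the center in a learned seminorm.

## 3 Trimmed Confidence Sets

### 3.1 Ellipsoids from Pairwise Differences

For a function $F$ on $\mathbb R^d$, define the average over nearby ordered pairs
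$$\mathbb A[F(w)]:=\frac1{n^2}\sum_{i,j:\ \|x_i-x_j\|^2\le16d}F(x_i-x_j).$$
We look for a matrix $M$ such that
$$0\preceq M\preceq I,\qquad \operatorname{tr}M\le2q,\qquad \mathbb A\left[\frac{\langle w,(I-M)h\rangle^2}{1+2\|w\|_M^2}\right]\le\frac2q\|h\|^2_{I-M}\quad\text{for all }h.\tag{2}$$
The last condition says that once pairs far apart under $M$ are downweighted, little variance remains in the other directions. The weights resemble those of Tyler's estimator [20] and the Forster transform [10]. Pairwise differences [6] and control of several top eigenvalues at once [7] have both been used in list-decodable mean estimation.

For each $i$, consider the sample points within Euclidean distance $2\sqrt d$ of $x_i$. Let $a_i$ be the mean of the $\varepsilon n$ of them that are closest to $x_i$ in $\|\cdot\|_M$. If there are fewer than $\varepsilon n$, set $a_i:=x_i$. We call $a_1,\dots,a_n$ the *candidate centers*, and define
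$$A:=I-\tfrac{63}{64}M,\qquad E_s(a):=\{x:\|x-a\|_A^2\le d+s\}.$$
Since $1-\frac{63}{64}\lambda\ge64^{-\lambda}$ on $[0,1]$, we have $\det A\ge64^{-2q}$. Hence, for every real $s$,
$$\mathrm{vol}(E_s(a))\le64^q e^{s/2}\,V.\tag{3}$$

### 3.2 Trimmed Ratio Fitting on a Shell

To each candidate center $a$ we attach a *core* and a *shell*:
$$K:=E_{-10q}(a),\qquad \Omega:=\{x:\big|\|x-a\|^2-d\big|\le L\}.$$
By (3), $\mathrm{vol}(K)\le\varepsilon V$, so we can afford to include the whole core. The shell has volume at most $e^{L/2}V$, and we must choose a part of it.

Let $\ell=O(\varepsilon^{-8})$ be the integer given by Lemma 1 in the Appendix. Let $\mathcal S$ be the cone of sums of squares of polynomials of degree at most $2\ell$. We solve
$$\max_{p\in\mathcal S}\ \ D_n(K)+\frac1n\sum_{i:\,x_i\in\Omega\setminus K}\min\{p(x_i),1\}\qquad\text{s.t. }\int_\Omega p(x)\,dx\le(1+3\varepsilon)V.\tag{4}$$
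The polynomial $p$ is rewarded where the data are dense relative to volume. The cap at $1$ keeps a few points with huge values from dominating, and it preserves concavity. Such caps appear in thresholded and trimmed density ratio estimation [19, 15]. Relaxing a set to a one-sided polynomial approximation follows work on reliable learning [14].

We round $p$ with random thresholds, as in [13]. To make the volume concentrate, we use many independent ones. Split $\Omega$ into $m:=\lceil Ce^L\varepsilon^{-2}\log(d/\varepsilon)\rceil$ concentric shells $\Omega_1,\dots,\Omega_m$ of equal volume. Draw $\tau_1,\dots,\tau_m$ independently and uniformly from $(0,1]$, and set
$$S:=K\cup\bigcup_{j=1}^m\{x\in\Omega_j:(1-6\varepsilon)p(x)\ge\tau_j\}.\tag{5}$$

## 4 Optimization

We obtain $M$ by conditional gradient ascent on the concave function $\Phi(Z):=\mathbb A[\log(1+\|w\|_Z^2)]$.

**Algorithm 1: Learning the Seminorm**

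1. Set $Z=0$ and $\eta=1/(32d)$.
2. Compute $G=\mathbb A[ww^\top/(1+\|w\|_Z^2)]$. Let $P$ be the orthogonal projector onto $\min(q,d)$ top eigenvectors of $G$.
3. If $\operatorname{tr}(PG)>2$, replace $Z$ by $(1-\eta)Z+\eta P$ and return to step 2.
4. Output $M=P+(I-P)Z(I-P)$.

**Proposition 1.** *For any points $x_1,\dots,x_n$, Algorithm 1 stops after $O(d\log(2d))$ iterations, and its output satisfies (2).*

Problem (4) is convex. Write $p=\phi^\top\Theta\phi$ with $\Theta\succeq0$, where $\phi$ is an $L^2(\Omega)$-orthonormal basis of the polynomials of degree at most $2\ell$. This basis is computable because monomials have closed-form integrals over a shell. The constraint becomes $\operatorname{tr}\Theta\le(1+3\varepsilon)V$, and the objective is concave with values in $[0,1]$. The ellipsoid method therefore finds a feasible solution within $\varepsilon$ of the optimum in time polynomial in $n$, $(d+1)^\ell$ and $1/\varepsilon$.

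**Algorithm 2: Learning the Confidence Set**

1. For each $R\in\mathcal R$, rescale the data, run Algorithm 1, and compute $a_1,\dots,a_n$.
2. For each $R$, form candidate sets in one of two ways, and undo the rescaling.
   - *Ellipsoid version:* take $E_1(a_1),\dots,E_1(a_n)$.
   - *Shell version:* solve (4) within $\varepsilon$ for every candidate center. Keep the solution of largest value, and draw $6/\varepsilon$ independent sets from (5).
3. Among the candidates with $D_n(S)\ge\delta+\varepsilon$, output one that comes from the smallest $R$.

## 5 Volume Guarantees in High Dimensions

We first give a deterministic statement about the candidate centers, and then apply it to the two versions of Algorithm 2. None of the results assumes anything about $D$.

### 5.1 A Base Theorem

**Theorem 1.** *Let $M$ satisfy (2). Let $c$ be any point such that $J:=\{i:\|x_i-c\|^2\le d\}$ has more than $2\varepsilon n$ elements. Then there is a candidate center $a$ such that, for all but at most $2\varepsilon n$ indices $i\in J$,*
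$$\|x_i-a\|_A^2+\frac1{64}\Big(\|x_i-a\|_M^2+\|a-c\|^2\Big)\le d+1.\tag{6}$$

The first term of (6) places these points in $E_1(a)$. The second term shows that if $a$ is far from $c$, they lie in a much smaller ellipsoid.

### 5.2 A Dimension-free Ratio with Ellipsoids

**Theorem 2.** *If $n\ge Cd^2/\gamma^2$, the ellipsoid version of Algorithm 2 has ratio $\exp(O(\gamma^{-2}))$. Its running time is polynomial in $n$, $d$ and $1/\gamma$.*

The output class is the same as in [11], and the ratio depends on neither $d$ nor $\delta$. In terms of $\mathrm{vol}^{1/d}$ at fixed $\gamma$, the guarantee improves from $1+d^{-1/2+o(1)}$ to $1+O(1/d)$.

### 5.3 Ratio One with Polynomial Level Sets

**Theorem 3.** *For a suitable $n=(d+1)^{O(\gamma^{-8})}$, the shell version of Algorithm 2 runs in time $(d+1)^{O(\gamma^{-8})}$ and has ratio $1$. That is, with probability at least $0.99$,*
$$D(S)\ge\delta\qquad\text{and}\qquad\mathrm{vol}(S)\le\mathrm{OPT}.$$

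**Remark:** Theorem 3 is consistent with the hardness of learning a ball [11]. By (6), whenever the center is not located accurately, almost all sample points of the ball already lie in the core. The algorithm then has no need to find the ball.

## 6 Computational Limits

The ratio in Theorem 2 is exponential in a power of $1/\gamma$, and the exponent of the running time in Theorem 3 grows with $1/\gamma$. We give evidence that neither feature can be removed. A statistical query of tolerance $\tau$ returns the expectation of a chosen function $\mathbb R^d\to[-1,1]$ to within $\tau$.

**Theorem 4.**

*(a) Suppose an algorithm with ratio $1$ runs in time polynomial in $d$ and $1/\gamma$. Then Continuous LWE, with parameters in the hardness regime of [2], can be solved in polynomial time. Consequently, worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time.*

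*(b) For every $C_0>0$ there is $c_0>0$ with the following property. For every sufficiently small fixed $\gamma$ and all large $d$, no algorithm that uses $d^{C_0}$ statistical queries of tolerance $d^{-C_0}$ has ratio $\exp(\gamma^{-c_0})$ at $\delta=\gamma$.*

## 7 Conclusion

For any fixed coverage slack, a confidence set as small as the best ball can be learned in polynomial time from an arbitrary distribution. A single ellipsoid already comes within a constant factor. We have not determined the optimal powers of $1/\gamma$ in either result, nor whether similar guarantees hold when the benchmark is a well-conditioned ellipsoid.

## 8 Appendix

We use the standard VC bound. If a class of sets has VC dimension $v$ and $n\ge Cv/\varepsilon^2$, then with probability at least $0.996$,
$$|D_n(S)-D(S)|\le\varepsilon\quad\text{for every }S\text{ in the class.}\tag{7}$$
If the class contains all balls, (7) implies $\mathrm{vol}(\hat B)\le\mathrm{OPT}$. It also settles the case $R_0=0$, which we exclude from now on.

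### 8.1 Proof of Proposition 1

Every iterate is a convex combination of $0$ and projectors of rank at most $q$. So $0\preceq Z\preceq I$ and $\operatorname{tr}Z\le q$. Put $W:=16d$, so that $\eta=1/(2W)$ and $0\le\Phi(Z)\le\log(1+W)$.

Consider an update from $Z$ to $Z'$. For a pair difference $w$, let $\zeta:=\|Pw\|^2/(1+\|w\|_Z^2)\in[0,W]$. Then
$$\frac{1+\|w\|_{Z'}^2}{1+\|w\|_Z^2}\ge1-\eta+\eta\zeta\ge(1-\eta)(1+\eta\zeta).$$
By concavity, $\log(1+\eta\zeta)\ge(\zeta/W)\log(3/2)$. We also have $\log(1-\eta)\ge-0.52/W$, $\mathbb A[1]\le1$ and $\mathbb A[\zeta]=\operatorname{tr}(PG)>2$. Therefore
$$\Phi(Z')-\Phi(Z)\ge\frac{2\log(3/2)-0.52}{W}\ge\frac1{4W},$$
and there are at most $4W\log(1+W)$ updates.

The output satisfies $0\preceq M\preceq I$ and $\operatorname{tr}M\le2q$. If $q\ge d$, then $M=I$ and (2) is immediate. Otherwise, the top $q$ eigenvalues of $G$ sum to at most $2$, so $v^\top Gv\le2\|v\|^2/q$ for all $v\in\ker P$.

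Since $I-M=(I-P)(I-Z)(I-P)$, the vector $v=(I-M)h$ lies in $\ker P$. It also satisfies $\|v\|^2\le\|h\|^2_{I-M}$. Finally,
$$\|w\|_Z^2\le2\|Pw\|_Z^2+2\|(I-P)w\|_Z^2\le2\|w\|_M^2.$$
Hence the average in (2) is at most $v^\top Gv\le(2/q)\|h\|_{I-M}^2$. ∎

### 8.2 Proof of Theorem 1

**Choosing the center.** Let $t_i:=\|x_i-c\|_M$. Let $J_0$ consist of the $\varepsilon n$ indices in $J$ with the smallest $t_i$, and put $\rho:=\max_{i\in J_0}t_i$. Fix $i_0\in J_0$.

Every point indexed by $J_0$ is within Euclidean distance $2\sqrt d$ and $M$-distance $2\rho$ of $x_{i_0}$. So $a:=a_{i_0}$ is the mean over a set $N$ of $\varepsilon n$ indices, and each $j\in N$ satisfies
$$\|x_j-x_{i_0}\|\le2\sqrt d,\qquad\|x_j-x_{i_0}\|_M\le2\rho.$$
In particular $t_j\le3\rho$ for $j\in N$. With $h:=c-a$, convexity gives $\|h\|_M\le3\rho$.

Now let $i\in J\setminus J_0$ and $j\in N$. Since $t_i\ge\rho$, the triangle inequality gives
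$$\|x_i-x_j\|^2\le16d,\qquad\|x_i-x_j\|_M\le4t_i,\qquad\|x_i-a\|_M\le4t_i,\qquad\|h\|_M\le3t_i.\tag{8}$$

**Bounding the cross term.** Let $v:=(I-M)h$ and $H:=\|h\|^2_{I-M}$. By Jensen's inequality, (8) and (2),
$$\sum_{i\in J\setminus J_0}\frac{\langle x_i-a,v\rangle^2}{1+32t_i^2}\le\frac1{\varepsilon n}\sum_{i\in J\setminus J_0}\sum_{j\in N}\frac{\langle x_i-x_j,v\rangle^2}{1+2\|x_i-x_j\|_M^2}\le\frac{2nH}{q\varepsilon}=\varepsilon n\cdot\frac H{256}.$$
So at most $\varepsilon n$ terms on the left exceed $H/256$. Discard their indices together with $J_0$. For each remaining $i\in J$,
$$2\langle x_i-a,v\rangle\le2\sqrt{\frac H2\cdot\frac{1+32t_i^2}{128}}\le\frac H2+\frac1{128}+\frac{t_i^2}4.$$

**Absorbing the error.** Put $y:=x_i-a$, so that $x_i-c=y-h$. Then
$$d\ge\|x_i-c\|^2=\|y\|^2_{I-M}-2\langle y,v\rangle+H+t_i^2\ge\|y\|_{I-M}^2+\frac H2+\frac34t_i^2-\frac1{128}.$$
By (8), $t_i^2/2\ge\|y\|_M^2/32$ and $t_i^2/4\ge\|h\|_M^2/36$. Since $H+\|h\|_M^2=\|h\|^2$, we obtain
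$$\|y\|^2_{I-M}+\frac{\|y\|_M^2}{32}+\frac{\|h\|^2}{36}\le d+1.$$
This implies (6), because $\|y\|_A^2=\|y\|^2_{I-M}+\|y\|_M^2/64$. ∎

### 8.3 Proof of Theorem 2

Sublevel sets of quadratic polynomials have VC dimension $O(d^2)$, so we may assume (7) for them.

At the radius $R^+$, apply Theorem 1 to the center of $\hat B$. Some candidate $E_1(a)$ has empirical mass at least $\delta+11\varepsilon$. The algorithm therefore returns a set $S$ from a radius $R\le R^+$. By (7), $D(S)\ge\delta$. By (3) and (1),
$$\mathrm{vol}(S)\le64^qe^{1/2+\varepsilon}\,\mathrm{OPT},$$
and $q=O(\gamma^{-2})$. The running time follows from Proposition 1 and $|\mathcal R|=d/\varepsilon+1$. ∎

### 8.4 Lemma 1

**Lemma 1.** *There is an integer $\ell=O(\varepsilon^{-8})$, depending only on $\varepsilon$, with the following property. If $\|a-c\|^2\le L$ and $\Omega$ is the shell around $a$, then some $p\in\mathcal S$ satisfies*
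$$p(x)\ge1-2\varepsilon\ \text{ whenever }\|x-c\|^2\le d,\qquad\int_\Omega p\le(1+3\varepsilon)V.$$

*Proof.* Let $\ell:=\lceil C_1L^3/\varepsilon^2\rceil\ge L$, where $C_1$ is a large absolute constant. Put
$$\Lambda:=28\sqrt{\ell L},\qquad\beta:=\varepsilon e^{-L/2},\qquad\xi(x):=\|x-c\|^2-d.$$

We first bound a moment of $\xi$. Let $x$ be uniform on $\Omega$, and write $y=x-a$, $\theta=y/\|y\|$ and $h=c-a$. Then $\xi=(\|y\|^2-d)+\|h\|^2-2\langle y,h\rangle$ and $\|y\|\le\sqrt d+\sqrt L$. Hence
$$|\xi|\le4L+2\sqrt d\,|\langle\theta,h\rangle|.$$
The direction $\theta$ is uniform on the sphere, so $\mathbb E(\sqrt d\langle\theta,h\rangle)^{2\ell}\le(2\ell-1)!!\,\|h\|^{2\ell}\le(2\ell L)^\ell$. By Minkowski's inequality,
$$(\mathbb E\xi^{2\ell})^{1/(2\ell)}\le4L+2\sqrt{2\ell L}\le7\sqrt{\ell L},\qquad\text{so}\qquad\mathbb E(2\xi/\Lambda)^{2\ell}\le4^{-\ell}.\tag{9}$$

Next we approximate a step function, following [4]. Take the piecewise linear function on $[-\Lambda,\Lambda]$ that equals $7/8$ up to $0$ and $1/8$ from $\varepsilon$ onward. By Jackson's theorem, a polynomial of degree $O(\Lambda/\varepsilon)$ approximates it within $1/8$. Compose this with the polynomial $t\mapsto\Pr[\mathrm{Bin}(r,t)\ge r/2]$, where $r=\lceil8\log(1/\beta)\rceil=O(L)$. By Hoeffding's inequality, the result $f$ satisfies
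$$0\le f\le1\text{ on }[-\Lambda,\Lambda],\qquad f\ge1-\beta\text{ on }[-\Lambda,0],\qquad f\le\beta\text{ on }[\varepsilon,\Lambda].$$
Its degree is $O(\sqrt\ell\,L^{3/2}/\varepsilon)$, which is at most $\ell$ when $C_1$ is large. The extremal property of Chebyshev polynomials then gives $|f(t)|\le|2t/\Lambda|^\ell$ for $|t|\ge\Lambda$.

Set $p:=f(\xi)^2+(2\xi/\Lambda)^{2\ell}$, which belongs to $\mathcal S$. If $-\Lambda\le\xi\le0$, then $p\ge(1-\beta)^2\ge1-2\varepsilon$. If $\xi<-\Lambda$, then $p\ge1$. Everywhere,
$$p\le\mathbf 1\{\xi\le\varepsilon\}+\beta+2(2\xi/\Lambda)^{2\ell}.$$
Using $\mathrm{vol}\{\xi\le\varepsilon\}\le e^{\varepsilon/2}V$, $\mathrm{vol}(\Omega)\le e^{L/2}V$ and (9), we get
$$\int_\Omega p\le\big(e^{\varepsilon/2}+\varepsilon+2e^{L/2}4^{-\ell}\big)V\le(1+3\varepsilon)V.\qquad∎$$

### 8.5 Proof of Theorem 3

**Value of the program.** Work at the radius $R^+$, and let $c$ be the center of $\hat B$. Let $a$ be given by Theorem 1, and call $i\in J$ *good* if it satisfies (6). There are at least $(\delta+11\varepsilon)n$ good indices.

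If every good point lies in $K$, then (4) has value at least $\delta+11\varepsilon$. Otherwise, consider any good point $x_i\notin K$ and put $y=x_i-a$. Since $\|y\|_A^2>d-10q$, (6) gives
$$\|y\|_M^2+\|a-c\|^2\le64(10q+1).$$
It follows that $\|a-c\|^2\le L$ and that
$$d-L\le\|y\|_A^2\le\|y\|^2\le\|y\|_A^2+\|y\|_M^2\le d+L.$$
So Lemma 1 applies, and every good point outside $K$ lies in $\Omega$. The polynomial from Lemma 1 is feasible for (4) and has value at least $\delta+9\varepsilon$.

In both cases, the solution that the algorithm keeps at $R^+$ has value at least $\delta+8\varepsilon$.

**Coverage after rounding.** Condition on the sample. For the kept solution, a point $x\in\Omega\setminus K$ belongs to the set (5) with probability
$$\min\{(1-6\varepsilon)p(x),1\}\ge(1-6\varepsilon)\min\{p(x),1\}.$$
Thus $\mathbb E D_n(S)\ge\delta+2\varepsilon$ at $R^+$. Since $D_n(S)\le1$, each draw has $D_n(S)\ge\delta+\varepsilon$ with probability at least $\varepsilon$. So with probability at least $1-e^{-6}$, the algorithm outputs a set from a radius $R\le R^+$.

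**Volume after rounding.** Fix any radius and any draw. The volumes of the $m$ pieces in (5) are independent and lie in $[0,e^{L/2}V/m]$. Their sum has expectation at most
$$(1-6\varepsilon)\int_\Omega p\le(1-3\varepsilon)V.$$
By Hoeffding's inequality, the sum exceeds $(1-2\varepsilon)V$ with probability at most $\exp(-2m\varepsilon^2e^{-L})$.

There are $O(d/\varepsilon^2)$ draws in total. By the choice of $m$, with probability at least $0.997$ none of them exceeds this bound. Adding the core, every candidate from a radius $R$ then has volume at most $(1-\varepsilon)V_R$. By (1), the output satisfies
$$\mathrm{vol}(S)\le(1-\varepsilon)e^\varepsilon\,\mathrm{vol}(\hat B)\le\mathrm{vol}(\hat B).$$

**Generalization.** Every set of the form (5), and every ball, is a union of $m+1$ sets that are each defined by at most three polynomial inequalities of degree at most $4\ell$. The class of all such unions does not depend on the sample. Its VC dimension is
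$$O\big((d+1)^{4\ell}\,m\log m\big)=(d+1)^{O(\gamma^{-8})}.$$
Choose $n$ so that (7) applies to this class. Then $D(S)\ge\delta$ and $\mathrm{vol}(\hat B)\le\mathrm{OPT}$.

The three failure probabilities sum to less than $0.01$. By Section 4, the running time is polynomial in $n$, $m$ and $(d+1)^\ell$. ∎

### 8.6 Proof of Theorem 4

Both parts embed a $k$-dimensional testing problem in the ball $B_0:=\{x:\|x\|^2\le d\}$, where $k=o(d)$. For $g\in\mathbb R^k$ and $u\in[0,1]$, let $r^2:=du^{2/d}$ and
$$\Psi(g,u):=\Big(g,\ \sqrt{(r^2-\|g\|^2)_+}\;\omega\Big),$$
where $\omega$ is an independent uniform unit vector in $\mathbb R^{d-k}$. For $h\in\mathbb R^k$,
$$\|\Psi(g,u)-(h,0)\|^2=\max\{r^2,\|g\|^2\}-2\langle g,h\rangle+\|h\|^2.\tag{10}$$

**The null case.** Suppose $g\sim N(0,I_k)$, and $u$ is uniform and independent of $g$. We claim that $\Psi(g,u)$ is within total variation distance $O(k/d)$ of the uniform law on $B_0$.

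The norm of a uniform point of $B_0$ has the law of $r$. Given the norm, its first $k$ coordinates are within $O(k/d)$ of $N(0,u^{2/d}I_k)$ in total variation [3]. Comparing densities, this Gaussian is within $1-u^{k/d}$ of $N(0,I_k)$, and $\mathbb E(1-u^{k/d})\le k/d$. The remaining coordinates have a uniform direction, which proves the claim.

Hence, in the null case, every set $S$ of mass at least $\delta$ satisfies
$$\mathrm{vol}(S\cap B_0)/\mathrm{vol}(B_0)\ge\delta-O(k/d).\tag{11}$$

**(a)** We use the following instance of Continuous LWE. Samples are pairs $(g,z)$ with $g\sim N(0,I_k)$. In the null case, $z$ is independent of $g$ and uniform on $[0,1)$. In the planted case,
$$z=\zeta\bmod1,\qquad\zeta=X+e,\qquad X=\sqrt k\,\langle g,w\rangle,\qquad e\sim N(0,1/k),$$
for a hidden uniform unit vector $w$. In the normalization of [2], the frequency is $\sqrt{2\pi k}\ge2\sqrt k$ and the noise width is $\sqrt{2\pi/k}$. The main theorem of [2] turns a polynomial-time distinguisher for these parameters into the quantum algorithm in the statement.

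Let $k$ be large, $d=k^4$ and $N=2k^2$. Map each sample to $\Psi(g,u)$ with $u=(U+z)/N$, where $U$ is independent and uniform on $\{0,\dots,N-1\}$. Run the learner with
$$\delta=\frac12+\frac1{3N},\qquad\gamma=\frac1{12N}.$$
In the null case, (11) shows that its output fills a fraction at least $\frac12+\frac1{3N}-o(1/N)$ of $B_0$.

In the planted case, let $\rho:=\frac12+\frac1{4N}$ and $h:=\sqrt k\,w/(\rho N)$. Let $B^*$ be the ball with center $(h,0)$ and squared radius $d\rho^{2/d}$. Its volume is $\rho\,\mathrm{vol}(B_0)$.

Except with probability $e^{-\Omega(k)}$, we have $\|g\|\le2\sqrt k$, $|X|\le k$ and $|e|\le1/8$. We claim that on this event, $U\le N/2+\lfloor\zeta\rfloor$ implies $\Psi(g,u)\in B^*$. If $r\le\|g\|$, then (10) equals $\|g-h\|^2=O(k)$, and the claim holds. Otherwise, note that $N(u-\rho)\le X-1/8$. By concavity of $u\mapsto du^{2/d}$,
$$r^2-d\rho^{2/d}\le\frac{2\rho^{2/d}}{\rho N}\Big(X-\frac18\Big).$$
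Substituting in (10) and using $1-\rho^{2/d}\le2/d$ gives
$$\|\Psi(g,u)-(h,0)\|^2-d\rho^{2/d}\le\frac2{\rho N}\Big(-\frac18+\frac{2(k+1)}d+\frac kN\Big)<0,$$
as claimed.

Since $\zeta$ is a centered Gaussian, $\mathbb E\lfloor\zeta\rfloor=-1/2$. Its variance is $O(k)$, so the event $|\zeta|\ge N/2-1$ contributes only $o(1/N)$. Hence $B^*$ has mass at least
$$\frac{N/2+1+\mathbb E\lfloor\zeta\rfloor}{N}-o(1/N)=\frac12+\frac1{2N}-o(1/N)\ge\delta+\gamma.$$
A learner with ratio $1$ therefore outputs a set that fills a fraction at most $\frac12+\frac1{4N}$ of $B_0$. Testing membership of $O(N^2)$ uniform points of $B_0$ distinguishes the two cases.

**(b)** We use two known results.

- For each integer $j\ge1$ there is $c_j>0$ such that the following holds for all small $\alpha$. With $b=c_j\alpha^{-1/j}$, some mixture $\mu=\alpha N(b,1)+(1-\alpha)\mu'$ matches the first $j$ moments of $N(0,1)$ and has finite $\chi^2$-divergence from it [9].
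- For such a $\mu$, consider the law on $\mathbb R^k$ that is $\mu$ along a hidden unit vector $w$ and standard Gaussian on $w^\perp$. Distinguishing it from $N(0,I_k)$ requires either $2^{k^{\Omega(1)}}$ statistical queries or a query of tolerance $O_\mu(k^{-\Omega(j)})$. See [8] and [5, Chapter 8].

Take $k=\lfloor\sqrt d\rfloor$, $\alpha=5\gamma$ and $\delta=\gamma$. Choose $j$, depending only on $C_0$, so that the allowed queries cannot solve this testing problem for large $d$. Give the learner the law of $\Psi(g,u)$, with $u$ uniform and independent of $g$. Averaging over $u$ and $\omega$ turns each of its queries into a query about $g$ with the same tolerance.

In the null case, (11) gives $\mathrm{vol}(S)\ge(\gamma-o(1))\,\mathrm{vol}(B_0)$.

In the planted case, with probability at least $\alpha/2-o(1)\ge2\gamma$ we have both $\langle g,w\rangle\ge b$ and $\|g\|^2\le d$. By (10) with $h=bw$, these points lie in a ball of squared radius $d-b^2$. So $\mathrm{OPT}\le e^{-b^2/2}\,\mathrm{vol}(B_0)$.

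A learner with ratio $(\gamma/2)e^{b^2/2}$ would thus distinguish the two cases through the volume of its output. For small $\gamma$, this ratio exceeds $\exp(\gamma^{-1/j})$, so we may take $c_0=1/j$. ∎
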